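# A SHORT PROOF FOR A CORRECTED METHOD OF TRACKING SUPPORT BOUNDARIES WITH CORNERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Cheng and Hall proposed a tracking algorithm for the piecewise smooth support boundary of a planar Poisson process whose intensity is bounded away from zero at that boundary. Their main theorem asserts that, with bandwidth $h$, the algorithm finds every corner and has uniform error $O(h^2)$. We show that this is false for the algorithm as written, because its fitting criterion favours segments that point away from the data. We amend the algorithm by adding one constraint on fitted segments, limiting the range over which they are sought, and supplying a rule for when no fit exists. For the amended algorithm we prove all the conclusions of the theorem, for the same bandwidths and step lengths and with the same probability bound. Corners may be convex or concave, with any turning angle other than $0$ or $\pi$. The proof consists of one union bound and elementary plane geometry.

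**KEYWORDS.** Boundary, corner, empty rectangle, Poisson process, support estimation, tracking, uniform convergence.

**SHORT TITLE.** A short proof for boundary tracking.

## 1. Introduction

A tracking estimator builds a boundary one point at a time, using the current tangent estimate to decide where to look next. Cheng and Hall (2006), henceforth CH, devised such a method for boundaries with corners. At each step they fit one short segment behind the current position and another ahead of it, and they treat disagreement between the two as evidence of a corner. Their Theorem 3.1 states that the boundary and its corners are recovered to within $O(h^2)$, with probability $1-O(\nu^{-\lambda})$. Here $h$ is the bandwidth, $\nu$ is the intensity and $\lambda$ is arbitrary. (Our statements about CH, and the numbering we quote, refer to the authors' manuscript.)

Our aim is a simpler proof of that theorem, but its statement first needs a correction. Proposition 3.2 shows that, for the algorithm as written, the probability in question can tend to zero, even where the boundary is straight. We therefore prove the theorem for an amended algorithm, and not for the original one. The amendments are listed in section 3.2. None of the conclusions is weakened.

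The argument in CH expands the mean of a kernel criterion, applies Bernstein's inequality at two scales, and repeats the analysis near corners. Ours needs none of this. Suppose a segment has no data just above it, and has data just below each of its fifths. Then the boundary passes close to its first, third and last fifths. Two of these three boundary points belong to the same smooth arc, so the segment is nearly tangent to that arc. This reasoning is equally valid beside a corner. It also makes no reference to earlier steps, so errors do not accumulate.

The left and right fits, their smoothing, the threshold test and the extrapolation into corners are all due to CH. Tracking of smooth curves goes back to Hall and Rau (2000) and Hall, Peng and Rau (2001), and polynomial boundary fits were studied by Hall, Park and Stern (1998). For the minimax theory, see Korostelev and Tsybakov (1993). Funke and Ramos (2001) reconstruct curves with corners under a deterministic sampling condition, from points lying on the curves themselves.

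Our only probabilistic tool is the standard fact that all thin rectangles of sufficient area contain data. It is an $\varepsilon$-net property in the sense of Haussler and Welzl (1987). Facts of this type underlie the rates obtained for smooth boundaries by Dümbgen and Walther (1996) and Aamari, Aaron and Levrard (2021). CH use one in their section 5.3, to limit how far a segment can sink into the support. Here it carries the whole proof.

## 2. Methodology

*2.1. Overview.* The data form a point set $\mathcal X=\{X_1,X_2,\ldots\}$ in a region $\mathcal S$. We trace $\partial\mathcal S$ clockwise, so that $\mathcal S$ is on the right of the direction of travel. Write $e(\theta)=(\cos\theta,\sin\theta)$, and compare angles modulo $2\pi$. The tuning parameters are the bandwidth $h$, a kernel $K$, and positive constants $\epsilon$, $\Delta$, $B$ and $B_1\ge B_2$. Put
$$b=Bh^2 .$$

*2.2. Rough estimators.* The *transect* $\mathcal L(Q',\theta)$, with centre $Q'$ and heading $\theta$, is the segment perpendicular to $e(\theta)$ that extends a distance $h^{3/2}$ on each side of $Q'$.

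A *candidate* is a directed segment of length $2h$ whose direction $\omega$ satisfies $|\omega-\theta|<\frac\pi2-\Delta$, and which either ends on the transect (a *left* candidate) or begins on it (a *right* candidate). The endpoint on the transect is its *anchor*. A candidate is a long side of two open $2h\times b$ rectangles. The *upper* one lies in the direction $e(\omega+\frac\pi2)$, and the other is the *lower* one. Cut the lower rectangle into five *cells* of size $\frac25h\times b$. The candidate is *admissible* if

(A1) it contains a data point, and its upper rectangle contains none; and

(A2) each of its five cells contains a data point.

The *left fit* and *right fit* are admissible left and right candidates, selected by any rule. For example, one may follow CH and minimise, exactly or approximately,
$$T(\mathcal M)=\sum_i\|X_i-Y_i\|\,K(\|u-Y_i\|/h)\,K(\|u-X_i\|/2h),\tag{2.1}$$
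where $u$ is the midpoint of the candidate $\mathcal M$ and $Y_i$ is the projection of $X_i$ on its line. Denote the anchors of the fits by $\widehat V^{\rm L},\widehat V^{\rm R}$ and their directions by $\widehat\omega^{\rm L},\widehat\omega^{\rm R}$. A fit is *missing* if there is no admissible candidate of its type.

*2.3. Smoothed estimators.* With $\hat\rho=\frac12K(|\widehat\omega^{\rm L}-\widehat\omega^{\rm R}|/B_1h)$, let
$$\widehat W^{\rm L}=(1-\hat\rho)\widehat V^{\rm L}+\hat\rho\,\widehat V^{\rm R},\qquad \hat\theta^{\rm L}=(1-\hat\rho)\,\widehat\omega^{\rm L}+\hat\rho\,\widehat\omega^{\rm R}.$$
Define $\widehat W^{\rm R}$ and $\hat\theta^{\rm R}$ by exchanging L and R. Angles are averaged along the shorter arc between them.

*2.4. Details of algorithm.* At any time either the left or the right smooth is in force. A transect is *confirmed* if both its fits exist and $|\widehat\omega^{\rm L}-\widehat\omega^{\rm R}|\le B_1h$. We apply the same word to the corresponding step and point estimate.

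*Step (i): Starting.* The first transect is a fixed short piece of a line $\mathcal L_1$ that crosses the boundary. Its heading is the normal to $\mathcal L_1$ on the side of clockwise travel. Put $\widehat Q_1=\widehat V^{\rm L}$, and adopt the left smooth.

*Step (ii): Moving.* Let $\hat\theta_j$ be the value of $\hat\theta^{\rm L}$ or $\hat\theta^{\rm R}$ at $\widehat Q_j$, according to the smooth in force. The next transect is $\mathcal L(\widehat Q_j+\epsilon h\,e(\hat\theta_j),\hat\theta_j)$.

*Step (iii): Fitting.* If a fit on the new transect is missing, go to (v). Otherwise let $\widehat Q_{j+1}$ be $\widehat W^{\rm L}$ or $\widehat W^{\rm R}$, according to the smooth in force.

*Step (iv): Switching.* If the right smooth is in force, change to the left when $|\widehat\omega^{\rm L}-\widehat\omega^{\rm R}|<B_2h$. If instead the left smooth is in force, and this step is confirmed but the preceding one was not, declare a corner and change to the right smooth. The corner estimate is the intersection of two lines: one through the new point in its direction $\hat\theta^{\rm R}$, and one through the previous confirmed point in its direction $\hat\theta^{\rm L}$. In all cases return to (ii).

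*Step (v): Missing fits.* Record an unconfirmed step at the centre of the transect. Let $\widehat Q$ be the last confirmed point and $\hat\theta$ the heading on leaving it, and put $r=2(\epsilon+4)h$. Try the transects
$$\mathcal L(\widehat Q+re(\phi),\phi),\qquad \phi=0,h,2h,\ldots<2\pi,$$
until one is confirmed and has $|\widehat\omega^{\rm L}-\hat\theta|>B_1h$. Discard the others, and resume at (iii) with this one.

The algorithm stops on reaching or crossing a line $\mathcal L_2$. The boundary estimate is the polygonal line through the confirmed points, with each corner estimate inserted between the two points that define it.

## 3. Theoretical properties

*3.1. Regularity conditions.* Let $\mathcal X$ be a Poisson process with intensity $\nu f$, where $f$ has compact support $\mathcal S$ and $\nu\to\infty$. Let $\Gamma\subset\partial\mathcal S$ be a simple curve made up of arcs $\Gamma_0,\ldots,\Gamma_{k-1}$, where $\Gamma_i$ runs from $P_i$ to $P_{i+1}$ and the points $P_0,\dots,P_k$ are distinct. We assume the following.

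$(\mathrm C_f)$ Each arc has a continuous tangent, up to its endpoints, and curvature at most $\kappa$ in absolute value. At each of the corners $P_1,\ldots,P_{k-1}$ the tangent turns through an angle other than $0$ or $\pi$. There is an open set $U$ with $U\cap\partial\mathcal S=\Gamma\setminus\{P_0,P_k\}$, in which $\mathcal S$ lies immediately to the right of $\Gamma$ and its complement immediately to the left. On $\mathcal S\cap U$ we have $f\ge c>0$.

$(\mathrm C_h)$ $h\to0$ and $h\ge B_3(\nu^{-1}\log\nu)^{1/3}$.

$(\mathrm C_K)$ $K$ is continuous and nonincreasing, with $K(0)=1$, $K>0$ on $[0,1)$ and $K=0$ on $[1,\infty)$.

The first transect is a closed segment in $U$. It meets $\Gamma$ only at a point $Z_1$, interior to both the transect and $\Gamma_0$, and does so at an angle $\Delta_1\in(0,\frac\pi2]$. It plays the part of the rough starting point in CH. Followed from $Z_1$, the curve first meets $\mathcal L_2$ at an interior point $Z_2$ of $\Gamma_{k-1}$, and is not tangent to it there.

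These conditions follow from those of CH once their tacit conventions are made explicit: a corner has a nonzero turning angle, $\Gamma$ is locally the whole boundary with the support on one side, and the stopping line is not met prematurely. We do not need the derivatives of $f$ and $K$ that CH assume.

*3.2. The amendments.* Section 2 departs from CH in three respects.

First, (A2) is new. CH require at most that the lower rectangle be nonempty.

Secondly, our transects have finite length. In CH (section 5.2) the anchor slides along a line, with no stated limit. Some limit is needed, since that line also meets remote parts of $\partial\mathcal S$.

Thirdly, step (v) is new. The formal algorithm in CH is undefined when a fit is missing. Their section 3.3 leaves this case to unspecified adjustments, and their numerical section either continues with the left fit or changes the tuning constants. The case needs a rule: just past the end of an edge of a square, for instance, there are no data at all ahead of a transect perpendicular to that edge.

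*3.3. Main results.* As in CH, let $\mathcal E(C)$ be the event on which all of the following hold.

(I) Exactly $k-1$ corners, and hence $k$ smooth pieces, are reported.

(II) Each corner is estimated with error at most $Ch^2$.

(III) From the start of the track to its finish, the true boundary stays inside the tube of radius $Ch^2$ about the estimate.

(IV) At each confirmed point, $\hat\theta^{\rm L}$ and $\hat\theta^{\rm R}$ are within $Ch$ of the true tangent angle.

(V) Each unconfirmed point is within $Ch$ of a corner.

(VI) The algorithm stops after at most $Ch^{-1}$ steps.

In (VI) we count every trial in step (v) as a step.

**Theorem 3.1.** *Assume the conditions of section 3.1, and let $\epsilon,\lambda>0$. Run the amended algorithm of section 2, with any rule for selecting among admissible candidates, and with positive constants satisfying*
$$B\ge50\kappa,\quad B_1\ge B_2\ge(17+\epsilon)B,\quad cBB_3^3\ge400(\lambda+3),\quad \Delta<\min(\Delta_1,\pi/4).$$
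*Then $P\{\mathcal E(C)\}=1-O(\nu^{-\lambda})$ for all sufficiently large $C$.*

The smallest permitted bandwidth gives the uniform rate $(\nu^{-1}\log\nu)^{2/3}$ asserted in CH. The next result shows that their algorithm cannot be left unchanged.

**Proposition 3.2.** *Suppose that, near the origin, $f$ is the indicator of the lower half-plane. Let the first transect be a fixed short piece of the vertical axis, centred at $Z_1=0$. Assume $(\mathrm C_K)$, $\Delta<\pi/4$ and $h=B_3(\nu^{-1}\log\nu)^{1/3}$. Suppose the fits minimise (2.1) as in CH, so that (A2) is either omitted or replaced by nonemptiness of the lower rectangle. Then, for every $B$ and all sufficiently large $B_3$, we have $P\{\mathcal E(C)\}\to0$ whatever the values of $B_1$, $B_2$, $\epsilon$ and $C$.*

## 4. Proof of Theorem 3.1

*4.1. Preliminaries, and summary of proof.* Call an open $\frac h{10}\times\frac b{10}$ rectangle, in any orientation, a *brick*. Let $\mathcal F$ be the event that every brick contained in $\mathcal S\cap U$ contains a data point, and that no data point is a corner.

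**Lemma 4.1.** $P(\mathcal F)=1-O(\nu^{-\lambda})$.

*Proof.* Consider the $\frac h{20}\times\frac b{20}$ rectangles in $\mathcal S\cap U$ whose centres lie in $h^3\mathbb Z^2$ and whose orientations are multiples of $h^2$ in $[0,\pi]$. There are $O(h^{-8})=O(\nu^3)$ of them. Every brick in $\mathcal S\cap U$ contains one: shrink the brick by half about its centre, and round the centre and orientation, which moves each point by only $O(h^3)$. Each of these rectangles is empty with probability at most $\exp(-c\nu Bh^3/400)\le\nu^{-\lambda-3}$. ∎

We shall show that $\mathcal F$ implies $\mathcal E(C)$ for all large $\nu$. Section 4.2 proves that every fit is accurate, and section 4.3 that fits exist away from corners. Sections 4.4 and 4.5 follow the track along an arc and round a corner.

From now on $\mathcal F$ is assumed and $\nu$ is large. All $O$ and $o$ terms are nonrandom and uniform over steps. We consider only transects within $O(h)$ of the compact set formed by the first transect and the part of $\Gamma$ from $Z_1$ to $Z_2$; the induction in sections 4.4 and 4.5 shows that no others arise. In particular, all our constructions lie in $U$.

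Parametrise $\Gamma$ by arc length as $\gamma(s)$, with $P_i=\gamma(\sigma_i)$. Let $\gamma_i$ be the restriction of $\gamma$ to $[\sigma_i,\sigma_{i+1}]$, prolonged a short fixed distance along the tangent at each end, and let $\omega_i$ be its tangent angle. The curvature bound gives
$$|\omega_i(s)-\omega_i(v)|\le\kappa|s-v|,\qquad \|\gamma_i(s)-\gamma_i(v)-(s-v)\,e(\omega_i(v))\|\le\tfrac12\kappa(s-v)^2.\tag{4.1}$$
If the prolongations are short enough then, for some $c_1>0$,
$$\|\gamma_i(s)-\gamma_l(v)\|\ge c_1\times\begin{cases}|s-v|&\text{if } l=i,\\ |s-\sigma_{i+1}|+|v-\sigma_{i+1}|&\text{if } l=i+1,\\ 1&\text{if } l>i+1.\end{cases}\tag{4.2}$$
Where the right-hand side is small, this follows from (4.1) and the linear independence of the two tangents at a corner. Elsewhere it follows by compactness, since $\Gamma$ is simple. By (4.1) and (4.2), a chord of $\gamma_i$ of length $O(h)$ differs in length from the corresponding arc by $O(h^2)$.

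*4.2. Accuracy of fits.*

**Lemma 4.2.** *For each admissible candidate, with anchor $V$ and direction $\omega$, there are $i$ and $v\in[\sigma_i-2h,\sigma_{i+1}+2h]$ such that*
$$\|V-\gamma_i(v)\|\le14b,\qquad|\omega-\omega_i(v)|\le7Bh,\tag{4.3}$$
$$v\ge\sigma_i+\tfrac45h\ \text{ for a left candidate},\qquad v\le\sigma_{i+1}-\tfrac45h\ \text{ for a right candidate}.\tag{4.4}$$

We then say that the candidate *follows arc $i$ at $v$*.

*Proof.* Take $V$ as origin and $e(\omega)$ as the horizontal direction. Let $x$ be a data point in the first, third or fifth cell. In the top tenth of the upper rectangle, over the same cell, choose a brick lying within horizontal distance $h/10$ of $x$. This brick is empty, so it contains a point $y\notin\mathcal S$. The vector $y-x$ points upwards, with absolute slope at least $0.9b/(h/10)=9Bh$.

Since $\mathcal S$ is closed, we may perturb $y$ so that the segment from $x$ to $y$ avoids the corners. The last point of $\mathcal S$ on this segment lies on $\Gamma$. It is in the horizontal range of the cell, and within $b$ of the candidate.

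The three cells give three such points. By (4.2) they cannot lie on three different arcs, so two of them lie on one arc $\Gamma_i$. Their chord has absolute slope at most $2b/(\frac25h)=5Bh$, and the arc between them has length at most $3h$. Let $z=\gamma_i(t)$ be the one horizontally farther from $V$. Then $\omega_i(t)$ is within $5Bh+3\kappa h\le6Bh$ of either $\omega$ or $\omega+\pi$.

In the second case $\mathcal S$ would lie above $\Gamma_i$ near $z$. The direction $y-x$, being steeper than the tangent, would then point strictly into $\mathcal S$ at $z$. This is impossible, since $z$ is the last point of $\mathcal S$ on its segment. Hence $|\omega-\omega_i(t)|\le6Bh$.

Let $a$ be the abscissa of $z$, and put $v=t-a$. We have $\frac45h\le|a|\le2h$, with $a<0$ for a left candidate and $a>0$ for a right one. This gives (4.4). By (4.1),
$$\|V-\gamma_i(v)\|\le b+2h\cdot6Bh+2\kappa h^2\le14b,\qquad|\omega-\omega_i(v)|\le6Bh+2\kappa h\le7Bh.\quad∎$$

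Suppose both fits exist on a transect $\mathcal L(Q',\theta)$, so that their anchors are within $2h^{3/2}$ of each other. If they follow different arcs then, by (4.2), the arcs are adjacent and both parameters are within $o(h)$ of the common corner. In that case $|\widehat\omega^{\rm L}-\widehat\omega^{\rm R}|$ is bounded away from zero. If they follow the same arc, their parameters differ by $O(h^{3/2})$, and
$$|\widehat\omega^{\rm L}-\widehat\omega^{\rm R}|<15Bh<B_2h.\tag{4.5}$$
Thus *a transect is confirmed if and only if both fits exist and follow the same arc.*

The point and angle estimates are convex combinations of the anchors and directions of the two fits. So, by (4.1), (4.3) and (4.4), for each confirmed point $\widehat Q$ there is an $s$ between the two parameters such that
$$\begin{gathered}\sigma_i+\tfrac12h<s<\sigma_{i+1}-\tfrac12h,\qquad\|\widehat Q-\gamma(s)\|\le15b,\\ \widehat\omega^{\rm L},\ \hat\theta^{\rm L}\text{ and }\hat\theta^{\rm R}\text{ are within }8Bh\text{ of }\omega_i(s).\end{gathered}\tag{4.6}$$
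We say that the point, or its transect, is *confirmed on arc $i$ at $s$*.

*4.3. Existence of fits.*

**Lemma 4.3.** *Suppose $\sigma_i+3h\le s\le\sigma_{i+1}-3h$, $\|Q'-\gamma(s)\|\le h^{7/4}$ and $|\theta-\omega_i(s)|<\frac\pi2-\Delta$. Then $\mathcal L(Q',\theta)$ is confirmed on arc $i$ at $s+o(h)$.*

*Proof.* By (4.2) and (4.3), any fit on this transect follows arc $i$ at $s+o(h)$. It therefore suffices to construct admissible candidates, and by symmetry we need construct only a right one.

Choose coordinates in which $\gamma(s)=0$ and $\omega_i(s)=0$. We work in the box $[-\frac52h,\frac52h]\times[-3b,3b]$. By (4.2), boundary points in the box lie on $\Gamma_i$, with parameters within $3h$ of $s$. By (4.1), their heights are at most $\frac92\kappa h^2<b/10$ in absolute value. Hence points of the box with height at least $b/10$ are outside $\mathcal S$, and those with height at most $-b/10$ are inside.

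Let $\beta$ be the point of $[-Bh/5,Bh/5]$ nearest to $\theta$. Take the right candidate with direction $\beta$ and anchor at height $b$. The heights of its ends differ by at most $2b/5$, so neither it nor its upper rectangle contains data. Slide it down the transect until it first meets a data point.

This happens before its lower end reaches height $-b/4$. Indeed, some brick supplies a data point with height in $(-b/5,-b/10)$, lying under the segment at a horizontal distance between $h/10$ and $h/5$ from the lower end. The segment drifts sideways by only $O(h^2)$, and over that distance it rises by at most $b/25+o(b)$, which is less than $b/4-b/5$. The anchor meanwhile stays within $O(h^{7/4})$ of $Q'$, and so on the transect.

At contact the lower end is below height $b/10$, so the whole segment lies between heights $-b/4$ and $b/2$. Each cell therefore contains a brick between heights $-0.4b$ and $-0.3b$. This proves (A2).

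For (A1), note that during the slide a data point could enter the upper rectangle only through a short side. If $\beta=\theta$, the motion is parallel to the short sides and no point enters. Otherwise $|\beta|=Bh/5$, and the component of the motion along the segment, which is proportional to $\sin(\theta-\beta)$, has the sign of $\beta$. Entry is then possible only through the short side at the higher end. That side stays above height $-b/4+2b/5-o(b)>b/10$, where there are no data. ∎

*4.4. Smooth parts of the boundary.* Let $\theta_0$ be the heading of the first transect. That transect contains $\mathcal L(Z_1,\theta_0)$, so both fits exist by Lemma 4.3. It meets $\Gamma$ only at $Z_1$, and transversally, so Lemma 4.2 places both anchors within $O(h^2)$ of $Z_1$. They are thus fits on $\mathcal L(Z_1,\theta_0)$, and $\widehat Q_1$ is confirmed on arc $0$.

Now suppose $\widehat Q_j$ is confirmed on arc $i$ at $s\ge\sigma_i+3h$, and put $s'=s+\epsilon h$. By (4.1) and (4.6), the next transect has centre $\gamma_i(s')+O(h^2)$ and heading $\omega_i(s')+O(h)$. There are two consequences.

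(a) If $s'\le\sigma_{i+1}-3h$, the next step is confirmed, by Lemma 4.3.

(b) In any case, a left fit at the next step follows arc $i$ at $s'+o(h)$. By (4.2), the only alternative is arc $i+1$ at $\sigma_{i+1}+o(h)$, and (4.4) excludes it.

A run of confirmed steps therefore stays on arc $i$, advances by $\{\epsilon+o(1)\}h$ at each step, and has $O(h^{-1})$ steps.

If $i=k-1$, the run continues until the algorithm stops. By (4.6) and the assumption on $\mathcal L_2$, it stops no more than $O(h^2)$ before $Z_2$ and no more than $O(h)$ after it.

If $i<k-1$, the run ends with an unconfirmed step. By (a), its last confirmed point $\widehat Q$ has parameter
$$s>\sigma_{i+1}-(\epsilon+3)h.\tag{4.7}$$
Each run starts within $O(h)$ of $Z_1$ or, as we show next, of $P_i$. It therefore has more than one step, and by (4.5) the left smooth is in force when it ends.

*4.5. Corners.* Put $P=P_{i+1}$. We first show that step (v) is invoked at the first or second unconfirmed step. Suppose both fits exist at the first one. By (b), the left fit follows arc $i$. The right fit must then follow arc $i+1$, and both parameters equal $\sigma_{i+1}+o(h)$. Since $\hat\rho=0$, the track continues in the direction of the left fit, and the next transect lies within $o(h)$ of $\gamma_i(\sigma_{i+1}+\epsilon h)$. By (4.2), a right fit there would follow arc $i$ beyond $\sigma_{i+1}$, contrary to (4.4). So that fit is missing.

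Next, the search in step (v) succeeds. By (4.6) and (4.7), $\|\widehat Q-P\|\le r/2$. The circle of radius $r$ about $\widehat Q$ therefore meets $\Gamma_{i+1}$ at a point $Z$, and
$$4h\le r/2\le\|Z-P\|\le3r/2.$$
The angle between $Z-\widehat Q$ and $Z-P$ is at most $\arcsin\frac12=\pi/6$, and the direction of $Z-P$ is within $O(h)$ of the tangent at $Z$. Lemma 4.3 thus applies to the trial transect whose centre is nearest to $Z$, that centre being within $rh=O(h^2)$ of $Z$. This transect is confirmed on arc $i+1$. Its value of $|\widehat\omega^{\rm L}-\hat\theta|$ is bounded away from zero, because $P$ is a corner, so it passes the test in (v).

Conversely, any trial that passes the test is confirmed on arc $i$ or arc $i+1$, by (4.2). On arc $i$ its parameter would be within $2r$ of $s$, and (4.6) would give
$$|\widehat\omega^{\rm L}-\hat\theta|\le16Bh+2\kappa r\le(17+\epsilon)Bh\le B_1h,$$
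which fails the test. So the accepted point is confirmed on arc $i+1$. Its distance from $P$ is at least $r/2-o(h)$ and is $O(h)$, so its parameter lies between $\sigma_{i+1}+3h$ and $\sigma_{i+1}+O(h)$. Step (iv) now declares one corner, and section 4.4 applies again, on arc $i+1$.

By (4.1) and (4.6), each of the two lines that define the corner estimate passes within $O(h^2)$ of $P$. Their directions are within $O(h)$ of the two tangents at $P$, which are not parallel. Hence they intersect within $O(h^2)$ of $P$.

*4.6. Completion of the proof.* Induction on $i$ gives (I) and (II), and (4.6) gives (IV). The only unconfirmed steps are the one or two at each corner, which proves (V). There are $k$ runs and $k-1$ searches, each of $O(h^{-1})$ steps, which proves (VI).

For (III), give each confirmed point its parameter from (4.6), and give the estimate of $P_i$ the parameter $\sigma_i$. These parameters increase along the polygonal line. Consecutive ones differ by $O(h)$ and belong to a common interval $[\sigma_i,\sigma_{i+1}]$. A vertex with parameter $s$ is within $O(h^2)$ of $\gamma(s)$. By (4.1), the linear interpolant $\hat\gamma$ of the vertices satisfies
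$$\sup_s\|\hat\gamma(s)-\gamma(s)\|=O(h^2),$$
the supremum being over the whole track. This gives (III). Thus $\mathcal F$ implies $\mathcal E(C)$ for large $C$ and $\nu$, and the theorem follows from Lemma 4.1. ∎

## 5. Proof of Proposition 3.2

*5.1. Tilting reduces the criterion.* For $0\le\phi<\pi/2$ put
$$w(s,t)=|t|\,K(|s|)\,K\big(\tfrac12\sqrt{s^2+t^2}\big),\qquad I(\phi)=\iint_{t<-(s+1)\tan\phi}w(s,t)\,ds\,dt.$$
The function $w$ is nonnegative and vanishes for $|s|\ge1$. It is positive on an open part of the wedge $-(s+1)<t<0$. Hence $I(\pi/4)<I(0)$.

For the right candidate with anchor $0$ and direction $\phi$, the sum (2.1) has mean $\nu h^3I(\phi)$ and variance $O(\nu h^4)$. Moving the anchor by $o(h)$ and the direction by $o(1)$ affects only the $O_p(\nu h^2)$ data points within $4h$ of the origin, and changes each of their terms by $o(h)$, uniformly. Therefore
$$T(\mathcal M)/(\nu h^3)\to I(\phi)\quad\text{in probability}\tag{5.1}$$
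for any possibly random right candidates $\mathcal M$ with anchor $o_p(h)$ and direction $\phi+o_p(1)$.

*5.2. A tilted segment satisfies the original constraints.* Let $a_1<a_2<\cdots$ be the values of $x^{(1)}-x^{(2)}$ at the data points $(x^{(1)},x^{(2)})$ near the origin with $x^{(1)}>0$. For fixed $\delta>0$, the number of values below $\delta h$ is Poisson with mean $\frac12\nu\delta^2h^2$, which is of larger order than $h/b$. By the pigeonhole principle, with probability tending to one there is a first index $m$ with $a_{m+1}-a_m<\sqrt2\,b$, and $a_{m+1}=o_p(h)$.

Let $\mathcal M^*$ be the right candidate with anchor $(0,-a_m)$ and direction $\pi/4$. It contains the $m$th data point. By the minimality of $m$, its upper rectangle contains no data with $x^{(1)}>0$. The rest of that rectangle has area $b^2/2$. It is empty with probability tending to one, because the data with $x^{(1)}\le0$ are independent of $\mathcal M^*$ and $\nu b^2\to0$.

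The $(m+1)$st point lies in the lower rectangle provided its abscissa exceeds $b$ and $a_{m+1}<h$. Given all the values $a_l$, that abscissa is uniform on $(0,a_{m+1})$. Moreover $b/a_1\to0$ in probability, again because $\nu b^2\to0$. So, with probability tending to one, $\mathcal M^*$ satisfies (A1) and has a nonempty lower rectangle.

*5.3. Conclusion.* On $\mathcal E(C)$, property (V) says that $\widehat Q_1$ is confirmed, and then (IV) gives $|\widehat\omega^{\rm R}|\le(C+B_1)h$ at the first step. The right fit contains a data point, so its anchor is at most $O(h^2)$ above the origin. On $\mathcal F$ it is also at most $O(h^2)$ below the origin, since otherwise both its rectangles would contain data. For large $B_3$, Lemma 4.1 gives $P(\mathcal F)\to1$.

By (5.1), on $\mathcal E(C)\cap\mathcal F$ the right fit has criterion $\{I(0)+o_p(1)\}\nu h^3$, whereas $T(\mathcal M^*)=\{I(\pi/4)+o_p(1)\}\nu h^3$. Since the fit is a minimiser and $I(\pi/4)<I(0)$, it follows that $P\{\mathcal E(C)\}\to0$. ∎

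The step that fails in CH is their inequality (5.6), according to which tilting a segment away from the tangent increases the expected criterion. In the present example, a right candidate with direction $-\pi/4$ and its far end on the boundary belongs to the class considered there. By symmetry its expected criterion is $\nu h^3I(\pi/4)$, which is smaller than that of the tangent segment.
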